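# The Exact Price of Toll Evasion in Networks of Autonomous and High-Occupancy Vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much efficiency road pricing can guarantee when vehicles evade tolls whenever it pays. Vehicle classes differ in their mobility degree, the number of commuters carried per unit of road space, which is taken to be the same on all links. The operator may toll and monitor every link. An evader expects a penalty proportional to its monitored travel time, at a private rate whose distribution obeys a given bound for each class and origin–destination pair. For every such bound, and every family of convex delays of bounded elasticity that contains the constants, we find the best worst-case ratio between equilibrium and optimal total commuter delay over all networks. It is attained by raising tolls and monitoring together as a link falls below its speed in an optimal routing. An operator who assigns routes directly, subject only to each vehicle's option to evade, cannot improve this ratio. For affine delays and vehicles that either always or never pay, the ratio is $1+\theta/(1+2\sqrt\theta)$. Here $\theta$ is the largest evasion rate of a class, after each rate is divided by the class's mobility degree relative to the highest one. We also compare toll exemptions and show that monitoring every link fully can be strictly suboptimal. For polynomial delays and a small share of non-payers, the worst-case loss is already reached to first order with a single origin–destination pair.

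## 1 Introduction

Autonomous vehicles need less road space than human-driven ones, and high-occupancy vehicles move more people in the same space. Efficient pricing therefore treats vehicle classes differently. Under full compliance, differentiated tolls can induce optimal routing in mixed autonomy [2, 3]. In practice, however, a vehicle often declares its own class, and only some declarations are checked.

Li, Brown and Horowitz [1] studied this problem on a freeway segment with one tolled lane and one free lane. They ranked vehicle classes by their *mobility degree* and found that selfish lane choice can absorb moderate toll violations: honest vehicles leave the toll lane as violators enter it. They treat the proportions of violators as fixed, and leave aside both the decision to violate and route choice in a network. Their work raises a general question. If vehicles cheat whenever it pays, what can any toll system still guarantee, and how should it be designed?

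Several boundary cases have been studied for a single vehicle class. If nobody pays, the answer is the price of anarchy [4, 5]. If each vehicle is either fully selfish or centrally controlled, the problem is Stackelberg routing [6, 7, 8]. If all vehicles tolerate the same toll relative to their delay, it is the problem of restricted tolls [9], which is closely related to the price of stability of approximate equilibria [10]. For populations with many sensitivity levels, there are bounds on parallel networks [11, 12]. Kleer and Schäfer [13] give tight bounds, relative to the undisturbed equilibrium, on series-parallel networks. Separately, work on network inspection [14, 15] treats evasion as a rational choice, with a focus on revenue rather than congestion. The untolled price of anarchy in mixed autonomy is bounded in [16].

In this study, we answer the question for arbitrary networks, any finite set of vehicle classes, and arbitrary distributions of the willingness to evade. As in [1], demand is inelastic, the value of time is homogeneous, and mobility degrees do not depend on the link. Every link may be tolled and monitored. The contributions are as follows.

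- **The exact price of evasion.** For convex delays of bounded elasticity, we give a necessary and sufficient condition for a ratio to be achievable on all networks (Theorem 1). The condition tests one class and one evasion threshold at a time.

- **An optimal policy.** Given a target ratio and optimal link travel times, one rule meets the target for every distribution bound under which any policy can guarantee it. Each link needs to measure only its own travel time. For BPR delays with a common power, a variant needs no knowledge of the network or demand, and is optimal under an explicit condition (Proposition 2).

- **Design consequences.** For polynomial delays, we obtain the exact worst-case cost of exempting classes from tolls (Corollary 2). We also show that full monitoring of all links can be strictly worse than targeted monitoring (Proposition 3).

- **A limit on the selfish buffer.** For polynomial delays and a small share of non-payers, rerouting by honest vehicles does not reduce the first-order worst-case loss, even when all vehicles share one origin and destination (Theorem 2).

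The upper bound follows the link-by-link method of [4, 5]. The added ingredient is a lemma that combines the route choices of all evasion types at once. Its reduction to single thresholds parallels the optimality of posted prices in mechanism design [17]. A supremum over thresholds also appears in the bound of [13].

Section 2 presents the model, and Section 3 proves the main theorem. Section 4 applies it to design problems. Section 5 examines monitoring, Section 6 evaluates resilience, and Section 7 concludes.

## 2 The Toll Evasion Model

Consider a finite directed network with finitely many origin–destination (OD) pairs and a finite set $\mathcal P$ of vehicle classes. Vehicles are infinitesimal. Demands and flows are measured in effective units, that is, by the road space they occupy.

**Definition 1 (Mobility degree [1]).** The mobility degree $\nu^p>0$ of class $p$ is its number of commuters per effective unit. We write

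$$
\nu^{\max}=\max_p\nu^p,\qquad R^p=\nu^{\max}/\nu^p,\qquad R=\max_pR^p .
$$

A human-driven vehicle with $n$ occupants has degree $n$. An autonomous vehicle with $n$ occupants and headway ratio $\mu$ has degree $n/\mu$.

A **routing** assigns a route to every vehicle. Let $\phi_e^p$ be the resulting effective flow of class $p$ on link $e$. The load, the commuter flow and the total commuter delay are

$$
\phi_e=\sum_p\phi_e^p,\qquad w_e=\sum_p\nu^p\phi_e^p,\qquad J=\sum_e w_eD_e(\phi_e),
$$

where $D_e$ is the delay function of the link. The minimum of $J$ over all routings is $J^*$.

**Definition 2 (Admissible delays).** A family $\mathcal D$ of continuous, convex, nondecreasing functions $[0,\infty)\to[0,\infty)$ is admissible if it contains all nonnegative constants and has bounded elasticity. The latter means that $xD'_+(x)/D(x)$ is bounded over all $D\in\mathcal D$ and all $x$ with $D(x)>0$.

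The main example is the family $\mathcal D_\beta$ of polynomials of degree at most $\beta\ge1$ with nonnegative coefficients. It contains the BPR functions $b+a\phi^\beta$.

A **policy** specifies, for each link, tolls $\tau_e^p\ge0$ and a **monitored time** $h_e\in[0,D_e(\phi_e)]$, as continuous functions of the loads. Thus $h_e=D_e$ means that the link is patrolled at the highest available intensity, and $h_e=0$ means that it is not patrolled.

Every vehicle has a private **deterrence level** $\gamma\in[0,\infty]$. If it skips the toll on link $e$, it expects a penalty of $\gamma h_e$. The level combines the detection rate, the fine and the driver's aversion to being caught. With the value of time normalized to 1, the vehicle's cost on the link is

$$
D_e(\phi_e)+\min\{\tau_e^p,\ \gamma h_e\}. \tag{1}
$$

A vehicle with $\gamma=0$ never pays. A vehicle with $\gamma=\infty$ is **honest** and, by convention, pays even if $h_e=0$.

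For each class, fix a nondecreasing, right-continuous function $F^p:[0,\infty)\to[0,1]$. An **instance** consists of a network with delays in $\mathcal D$, demands, and deterrence levels that satisfy the following condition:

> On every OD pair and for every $t\ge0$, at most a fraction $F^p(t)$ of the vehicles of class $p$ have $\gamma\le t$.

**Remark 1 (Why the bound is imposed per OD pair).** A bound on network-wide shares would say little. Any population can be diluted by adding honest vehicles on a separate link of zero delay.

**Definition 3 (Equilibrium and price of evasion).** A routing is an equilibrium of a policy if almost every vehicle uses a route that minimizes the sum of its link costs (1). The price of evasion is

$$
\Lambda=\sup_{\text{instances with }J^*>0}\ \ \inf_{\text{policies}}\ \ \sup_{\text{equilibria}}\ \frac{J}{J^*}.
$$

The policy in this definition may be tailored to the entire instance. Our lower bound applies to an even more powerful operator.

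**Definition 4 (Acceptable routing).** A routing is acceptable if almost every vehicle with finite $\gamma$ has a delay of at most $1+\gamma$ times the delay of the fastest route for its OD pair.

Every equilibrium is acceptable, since the cost (1) lies between $D_e$ and $(1+\gamma)D_e$. Route-specific charges, permits and direct route assignments also produce acceptable routings, provided that vehicles receive no subsidies and can take the fastest route at the risk of the penalty.

## 3 Equilibrium Properties and the Price of Evasion

We first record existence, then introduce the policy and prove that it is optimal.

Schmeidler [18] showed that a nonatomic game with finitely many actions has a pure equilibrium if costs are measurable in the player and depend continuously on the aggregate use of the actions. This gives the following.

**Proposition 1 (Existence).** *Every policy has an equilibrium on every instance.*

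The price of evasion is determined by two functions. The first depends only on the delays. For $\rho>1$, define the **toll level**

$$
k(\rho)=\sup\left\{\frac{x\,\big(D(y)-\rho D(x)\big)}{(y-x)\,D(y)}\ :\ D\in\mathcal D,\ 0\le x<y,\ D(y)>0\right\}. \tag{2}
$$

Taking $x=0$ shows that $k(\rho)\ge0$. By convexity, the quotient is at most $yD'_+(y)/D(y)$, so $k$ is bounded. It is also nonincreasing and convex in $\rho$, and hence continuous.

The second function depends only on the vehicles. For $k\ge0$, define the **evasion index**

$$
M(k)=\max_{p\in\mathcal P}\ \sup_{t\ge0}\ F^p(t)\,\frac{kR^p-t}{1+t}. \tag{3}
$$

It is nonnegative, nondecreasing and Lipschitz.

**Definition 5 (Speed-based policy).** Fix a target $\rho>1$ and any routing, called the **plan**. Denote its loads, commuter flows, link delays and total commuter delay by $\phi_e^\circ$, $w_e^\circ$, $D_e^\circ$ and $J^\circ$. The speed-based policy is

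$$
h_e=\min\Big\{D_e,\ \frac{\rho}{\rho-1}\,(D_e-D_e^\circ)^+\Big\},\qquad \tau_e^p=k(\rho)\,R^p\,h_e, \tag{4}
$$

where $D_e=D_e(\phi_e)$ and $z^+=\max\{z,0\}$.

A link running at its planned speed is neither tolled nor monitored. The monitoring intensity $h_e/D_e$ grows linearly as the speed drops, and reaches 1 at a fraction $1/\rho$ of the planned speed. Tolls are proportional to the monitored time and inversely proportional to the mobility degree.

**Theorem 1 (The exact price of evasion).** *Let $\mathcal D$ be admissible and let $\rho>1$.*

1. *On every instance and for every plan, every equilibrium of the speed-based policy satisfies*
$$
J\le\max\{\rho,\ 1+M(k(\rho))\}\,J^\circ .
$$

2. *If $M(k(\rho))>\rho-1$, there is an instance with three nodes and two OD pairs, in which each class has distribution exactly $F^p$, such that every acceptable routing has $J>\rho J^*>0$.*

*Consequently,*

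$$
\Lambda=\inf\{\rho>1:\ M(k(\rho))\le\rho-1\}. \tag{5}
$$

*If $\Lambda>1$, the speed-based policy with $\rho=\Lambda$ and an optimal plan guarantees $J\le\Lambda J^*$.*

The proof uses two lemmas. The first concerns a population whose members choose from a common set of routes but weigh one component of the cost differently.

**Lemma 1 (Single thresholds suffice).** *Let $(B_r,H_r)$ be finitely many pairs of nonnegative numbers, and let $K,\lambda\ge1$. Let $u$ be a random variable in $[1,K]$ such that*

$$
(K-v)\Pr[u\le v]\le(\lambda-1)\,v\qquad\text{for all }0<v<K. \tag{6}
$$

*Let $r$ be a random index that minimizes $B_r+uH_r$, with ties broken arbitrarily. Then, for every index $s$,*

$$
\mathbb E[B_r+KH_r]\le\lambda B_s+KH_s .
$$

*Proof.* The function $V(v)=\min_s(B_s+vH_s)$ is concave and piecewise linear. On $[0,K]$ we may therefore write

$$
V(v)=V(0)+cv-\sum_ia_i(v-v_i)^+,\qquad a_i>0,\quad 0<v_i<K .
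$$

The line $v\mapsto B_r+vH_r$ lies above $V$ and touches it at $u>0$. Its slope is thus at most the left derivative of $V$ at $u$, which is $c-\sum_{v_i<u}a_i$. Hence

$$
B_r+KH_r=V(u)+(K-u)H_r\le V(K)+\sum_{v_i\ge u}a_i(K-v_i).
$$

Take expectations, and use (6) together with $\Pr[u\le v_i]\le1$. This gives

$$
\mathbb E[B_r+KH_r]\le V(K)+\sum_ia_i\min\{K-v_i,\ (\lambda-1)v_i\}.
$$

On the other hand,

$$
\begin{aligned}
\lambda V(K/\lambda)&=\lambda V(0)+cK-\sum_ia_i(K-\lambda v_i)^+\\
&=V(K)+(\lambda-1)V(0)+\sum_ia_i\min\{K-v_i,\ (\lambda-1)v_i\}.
\end{aligned}
$$

Since $V(0)\ge0$, the expectation is at most $\lambda V(K/\lambda)$. By the definition of $V$, this is at most $\lambda B_s+KH_s$. ∎

The second lemma reduces the network problem to an inequality on each link.

**Lemma 2 (Link-by-link bound).** *Let $k\ge0$ and $\lambda\ge1+M(k)$. Suppose that a policy has $\tau_e^p=kR^ph_e$ for all $e$ and $p$. Then every equilibrium and every plan satisfy $J\le\sum_eL_e$, where*

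$$
L_e=\lambda w_e^\circ(D_e-h_e)+h_e\big(w_e^\circ-k\nu^{\max}(\phi_e-\phi_e^\circ)\big) \tag{7}
$$

*and $\phi_e$, $D_e$, $h_e$ are evaluated at the equilibrium.*

*Proof.* Fix a class $p$ and an OD pair. For each route $r$, let

$$
T_r=\sum_{e\in r}D_e,\qquad H_r=\sum_{e\in r}h_e,\qquad B_r=T_r-H_r\ge0 .
$$

By (1), a vehicle with deterrence level $\gamma$ minimizes $B_r+uH_r$, where $u=1+\min\{\gamma,kR^p\}$.

Set $K=1+kR^p$ and draw a vehicle of this class and OD pair uniformly at random. For $v<1$, we have $\Pr[u\le v]=0$. For $v=1+t\in[1,K)$, definition (3) gives

$$
(K-v)\Pr[u\le v]\le(kR^p-t)F^p(t)\le M(k)(1+t)\le(\lambda-1)v .
$$

Lemma 1 therefore applies. For every route $s$ of the OD pair,

$$
\mathbb E[T_r+kR^pH_r]\le\lambda(T_s-H_s)+H_s+kR^pH_s .
$$

Average over $s$ according to the plan, multiply by the commuter demand of this class and OD pair, and sum over all classes and OD pairs. Since $\nu^pR^p=\nu^{\max}$, we obtain

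$$
J+k\nu^{\max}\sum_e\phi_eh_e\le\sum_e\Big[\lambda w_e^\circ(D_e-h_e)+w_e^\circ h_e+k\nu^{\max}\phi_e^\circ h_e\Big].
$$

Rearranging proves the claim. ∎

*Proof of Theorem 1.* **Part 1.** Let $k=k(\rho)$ and $\lambda=\max\{\rho,1+M(k)\}$. By Lemma 2, it suffices to show that $L_e\le\lambda w_e^\circ D_e^\circ$ on every link. Note that $D_e>D_e^\circ$ implies $\phi_e>\phi_e^\circ$. There are three cases.

(a) If $D_e\le D_e^\circ$, then $h_e=0$ and $L_e=\lambda w_e^\circ D_e\le\lambda w_e^\circ D_e^\circ$.

(b) If $D_e^\circ<D_e\le\rho D_e^\circ$, then

$$
h_e=\frac{\rho}{\rho-1}(D_e-D_e^\circ)\ge\frac{\lambda}{\lambda-1}(D_e-D_e^\circ).
$$

Dropping the nonpositive last term of (7) gives $L_e\le w_e^\circ\big(\lambda D_e-(\lambda-1)h_e\big)\le\lambda w_e^\circ D_e^\circ$.

(c) If $D_e>\rho D_e^\circ$, then $h_e=D_e$. From $w_e^\circ\le\nu^{\max}\phi_e^\circ$ and (2),

$$
w_e^\circ(D_e-\rho D_e^\circ)\le k\nu^{\max}(\phi_e-\phi_e^\circ)D_e .
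$$

Hence $L_e=w_e^\circ D_e-k\nu^{\max}(\phi_e-\phi_e^\circ)D_e\le\rho w_e^\circ D_e^\circ\le\lambda w_e^\circ D_e^\circ$.

**Part 2.** By (2) and (3), there are a class $p$, a threshold $t\ge0$, a delay $D\in\mathcal D$ and loads $x<y$ with $D(y)>0$ such that

$$
\alpha\,(qR^p-t)>(\rho-1)(1+t),\qquad\text{where }\ \alpha=F^p(t),\quad q=\frac{x(D(y)-\rho D(x))}{(y-x)D(y)}. \tag{8}
$$

In particular, $\alpha>0$, $q>0$ and $D(y)>D(x)$.

Take nodes $s,v,d$ and three links:

- a link $v\to d$ with delay $D$;
- a link $s\to v$ with zero delay;
- a link $s\to d$ with constant delay $b=(1+t)D(y)$.

An effective demand $x$ of a class with the highest mobility degree travels from $v$ to $d$. An effective demand $m=(y-x)/\alpha$ of class $p$ travels from $s$ to $d$. The total commuter delay depends only on the load $\phi\in[x,x+m]$ of $v\to d$:

$$
J(\phi)/\nu^p=R^pxD(\phi)+(\phi-x)\big(D(\phi)-b\big)+mb .
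$$

This function is positive. It is also convex, because $\phi-x$ and $D$ are nonnegative, nondecreasing and convex.

Every acceptable routing has $\phi\ge y$. Indeed, if $\phi<y$, then convexity and $D(x)<D(y)$ give $D(\phi)<D(y)$, so that $b>(1+t)D(\phi)$. Almost all vehicles from $s$ with $\gamma\le t$ must then travel through $v$. This gives $\phi\ge x+\alpha m=y$, a contradiction.

By (8),

$$
\frac{J(y)-\rho J(x)}{\nu^p}=(y-x)D(y)\left[qR^p-t-\frac{(\rho-1)(1+t)}{\alpha}\right]>0 .
$$

In particular $J(y)>J(x)$, so the convex function $J$ is increasing beyond $y$. Every acceptable routing therefore has $J\ge J(y)>\rho J(x)\ge\rho J^*$.

**Conclusion.** The set in (5) is nonempty because $k$ is bounded. Part 1 with an optimal plan shows that $\Lambda$ is at most the infimum. Part 2 gives the reverse inequality, since equilibria are acceptable. If the infimum exceeds 1, it belongs to the set by continuity. ∎

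**Remark 2 (Interpretation of Theorem 1).** A ratio $\rho>1$ can be guaranteed on all instances exactly when

$$
F^p(t)\le\frac{(\rho-1)(1+t)}{k(\rho)R^p-t}\qquad\text{for all }p\text{ and all }0\le t<k(\rho)R^p. \tag{9}
$$

The right side is the amount of weak deterrence that class $p$ may have. It is smallest for the class with the lowest mobility degree. The policy (4) does not involve $F^p$, so the same policy works for every population that satisfies (9).

**Remark 3 (False declarations).** If some class travels toll-free, as in [1], falsely declaring that class is the same as evading. Suppose instead that a vehicle can only obtain the toll of a cheaper class $p'$, at the risk of the penalty. Under (4), it behaves like a vehicle with deterrence level $\gamma+k(\rho)R^{p'}\ge\gamma$. Part 1 therefore remains valid.

**Remark 4 (Bounded elasticity is necessary).** Suppose that a convex delay has elasticity $E>0$ at $x$, and let $y=x(1+2\rho/E)$. Then $D(y)\ge(1+2\rho)D(x)$, so the quotient in (2) is at least $E/(4\rho)$. If the elasticity is unbounded and some $F^p$ is not identically zero, (8) can be met for every $\rho$. The price of evasion is then infinite.

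## 4 Applications in Designing Toll Systems

### 4.1 Designing the toll level

For polynomial delays, Theorem 1 reduces the choice of toll level to one scalar equation. For $k>0$, let

$$
\Psi(k)=\max_{z\ge0}\,z^\beta(1+k-kz)=\frac{\beta^\beta(1+k)^{\beta+1}}{(\beta+1)^{\beta+1}k^\beta}. \tag{10}
$$

This function is convex, and it decreases strictly from $\infty$ to 1 on $(0,\beta]$.

**Corollary 1 (Polynomial delays).** *For $\mathcal D=\mathcal D_\beta$, the equation $\Psi(k)=1+M(k)$ has a unique root $k^*\in(0,\beta]$, and*

$$
\Lambda=\Psi(k^*)\le1+M(\beta).
$$

*In particular, $\Lambda=1$ if and only if $F^p(t)=0$ for every $p$ and every $t<\beta R^p$.*

*Proof.* By (2), a number $k>0$ is at least $k(\rho)$ exactly when

$$
D(zx)(1+k-kz)\le\rho D(x)\qquad\text{for all }D\in\mathcal D_\beta,\ x>0,\ z\ge1 .
$$

We have $D(zx)\le z^\beta D(x)$, with equality for the monomial of degree $\beta$. For $k\le\beta$, the maximizer in (10) is $z=\beta(1+k)/((\beta+1)k)\ge1$, so the condition is equivalent to $\Psi(k)\le\rho$. Thus $k(\rho)$ is the root of $\Psi(k)=\rho$ in $(0,\beta)$. The claims follow from (5), since $M$ is continuous, nonnegative and nondecreasing. ∎

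The same proof applies to the family of BPR functions $b+a\phi^\beta$ with $a,b\ge0$.

**Example 1.** Let delays be affine, let all mobility degrees be equal, and let deterrence levels be uniform on $[0,1]$. Then $M(k)=(\sqrt{1+k}-1)^2$ for $k\le1$, which gives $k^*\approx0.595$ and $\Lambda\approx1.069$. The untolled ratio is $4/3$. Under the optimal policy, about 59% of the vehicles evade every toll they meet. Their expected penalties still steer them away from overloaded links.

### 4.2 Designing the exemptions

We next consider vehicles that are either honest or never pay. A class that is exempt from tolls behaves like a class in which nobody pays, so exemptions fit the same model.

**Corollary 2 (Fixed shares of non-payers).** *Let $\mathcal D=\mathcal D_\beta$ and $F^p\equiv\alpha^p$. The price of evasion depends on the vehicles only through*

$$
\theta=\max_p\ \alpha^p\,\frac{\nu^{\max}}{\nu^p}.
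$$

*It satisfies $\Lambda\le1+\beta\theta$, and $(\Lambda-1)/\theta\to\beta$ as $\theta\to0$. For affine delays,*

$$
k^*=\frac1{1+2\sqrt\theta},\qquad\Lambda=1+\frac{\theta}{1+2\sqrt\theta}.
$$

*Proof.* The supremum in (3) is attained at $t=0$, so $M(k)=\theta k$ and $\Lambda=1+\theta k^*$. As $\theta\to0$, we have $\Psi(k^*)\to1$ and hence $k^*\to\beta$. For $\beta=1$, the equation for $k^*$ is $(1-k)^2=4\theta k^2$. ∎

For one class, the affine value equals the bound that Karakostas and Kolliopoulos [7] obtain by routing the compliant vehicles centrally. If nobody pays, it is $1+R/(1+2\sqrt R)$, the value of a lower-bound example in [16].

**Example 2.** Take the four classes of [1], with occupancies 1 and 3 and headway ratio $1/2$. Low-occupancy vehicles have mobility degree 1 if human-driven and 2 if autonomous. High-occupancy vehicles have degrees 3 and 6, respectively. Suppose that 5% of each tolled class never pays.

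| Exempt vehicles | $\theta$ | $\Lambda$ for $\beta=1$ | $\Lambda$ for $\beta=4$ |
|---|---|---|---|
| None | 0.3 | 1.14 | 1.48 |
| Autonomous high-occupancy | 1 | 1.33 | 2.15 |
| All high-occupancy | 2 | 1.52 | 2.88 |
| All autonomous | 3 | 1.67 | 3.51 |
| All | 6 | 2.02 | 5.09 |

An exemption affects the worst-case guarantee only through the lowest mobility degree that it covers.

### 4.3 Designing without a plan

An optimal plan requires knowledge of the demand, and minimizing $J$ is in general nonconvex when mobility degrees differ. For BPR delays, the plan can often be omitted.

**Proposition 2 (A plan-free policy).** *Suppose that $D_e(\phi)=b_e+a_e\phi^\beta$ on all links, with $a_e,b_e\ge0$. Set $h_e=D_e-b_e$ and $\tau_e^p=k^*R^ph_e$, with $k^*$ as in Corollary 1. Then every equilibrium satisfies*

$$
J\le\max\{\Lambda,\ \Psi(Rk^*)\}\,J^* .
$$

*In particular, $J\le\Lambda J^*$ whenever*

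$$
\frac{1+Rk^*}{1+k^*}\le R^{\beta/(\beta+1)}. \tag{11}
$$

*Proof.* Apply Lemma 2 with $k=k^*$, $\lambda=\Lambda$ and an optimal plan. The first term of $L_e$ is $\Lambda w_e^\circ b_e$. If $\phi_e^\circ=0$, the second term is nonpositive.

Otherwise, let $z=\phi_e/\phi_e^\circ$ and $k'=k^*\nu^{\max}\phi_e^\circ/w_e^\circ\in[k^*,Rk^*]$. The second term is then

$$
w_e^\circ a_e(\phi_e^\circ)^\beta\,z^\beta(1+k'-k'z)\le w_e^\circ a_e(\phi_e^\circ)^\beta\,\Psi(k').
$$

Convexity gives $\Psi(k')\le\max\{\Psi(k^*),\Psi(Rk^*)\}$. Summing over the links proves the bound. By (10), condition (11) is equivalent to $\Psi(Rk^*)\le\Psi(k^*)$. ∎

**Example 3.** Suppose that a class with the highest mobility degree is exempt, as proposed in [1]. Then $M(k)\ge k$, so $k^*\le1/3$ for $\beta=1$ and $k^*<1.16$ for $\beta=4$. In both cases (11) holds at $R=9$, and by concavity it holds for $1\le R\le9$. In this range, the plan-free policy is worst-case optimal for every distribution of deterrence levels in the other classes.

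## 5 Strategic Monitoring

Both policies above leave monitoring capacity unused, although monitoring is free in our model. This restraint can be necessary. We call a policy **blanket** if $h_e=D_e$ on every link.

**Proposition 3 (Blanket monitoring can be suboptimal).** *Consider one vehicle class and affine delays. Fix $t\in(0,1)$. On each OD pair, let a fraction $\alpha$ of the vehicles have deterrence level $t$, and let the rest be honest. Then*

$$
\Lambda\le1+\alpha\,\frac{1-t}{1+t}.
$$

*However, for every $\varepsilon>0$ there are a network and demands such that, for all sufficiently small $\alpha>0$, every equilibrium of every blanket policy has*

$$
J\ge\big(1+\alpha(1-t-\varepsilon)\big)J^* .
$$

*Proof.* The first claim is the bound $\Lambda\le1+M(1)$ of Corollary 1.

For the second, normalize the mobility degree to 1, and fix $m>0$ and $0<\eta<(1-t)/2$. Join $s$ to $d$ by link 1 with constant delay $1+t$, and by link 2 with delay $1-t+t\phi/m$. Add a link $s\to v$ with zero delay and a link $v\to d$ with delay $(1-\eta)\phi$. The demands are $m+1$ from $s$ to $d$, and 1 from $v$ to $d$.

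Let $z$ be the flow on $s\to v$. Expanding the total delay gives

$$
J=J^*+\frac tm(\phi_2-m)^2+(1-t-2\eta)z+(1-\eta)z^2,\qquad J^*=m+2+t-\eta. \tag{12}
$$

We need only consider equilibria with $J\le(1+\alpha)J^*$. By (12), these satisfy $\phi_2=m+o(1)$, $z=o(1)$ and $\phi_1=1+o(1)$, uniformly as $\alpha\to0$.

For small $\alpha$, a positive mass of honest vehicles therefore uses link 1. This forces $D_2+\tau_2\ge1+t$. A vehicle from $s$ with deterrence level $t$ now faces the following costs:

- at least $1+t$ on link 1;
- $\min\{D_2+\tau_2,(1+t)D_2\}\ge1+t-o(1)$ on link 2;
- at most $(1+t)(1-\eta)+o(1)$ through $v$.

Hence almost all such vehicles travel through $v$, and $z\ge\alpha(m+1)$. By (12),

$$
\frac J{J^*}\ge1+\alpha\,(1-t-2\eta)\,\frac{m+1}{m+3}.
$$

Choosing $\eta$ small and $m$ large completes the proof. ∎

**Remark 5 (Interpretation of Proposition 3).** A penalty affects route choice only through its differences between routes. If a mildly congested link and a critical link are both tolled and monitored equally, an evader simply takes the faster one. Monitoring the first link less gives the evader a reason to stay off the second.

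## 6 Evaluating Resilience Beyond a Single Segment

In [1], lane delays stay constant over whole intervals of misbehavior rates. On general networks, the worst-case guarantee has similar resilient regions. Condition (9) constrains each threshold separately, so the price of evasion of the pointwise maximum of two distribution bounds is the larger of their two prices.

**Example 4.** Take one class and affine delays. A fraction $\alpha$ of the vehicles never pays, and the rest have deterrence level $t<1$. Then $M(k)=\max\{\alpha k,(k-t)/(1+t)\}$, and Corollary 1 gives

$$
\Lambda=\max\left\{1+\frac{\alpha}{1+2\sqrt\alpha},\ \ \frac{4}{(3-t)(1+t)}\right\}.
$$

The second expression is the known value for a homogeneous population [9, 10]. Non-payers do not worsen the guarantee until $\alpha$ exceeds $\big((1-t)/(1+t)\big)^2$. For $t=1/2$, the ratio stays at $16/15$ up to $\alpha=1/9$.

The instance in part 2 of Theorem 1 contains vehicles with only one route, which cannot give way to evaders. One might hope that the buffer of [1] returns when all vehicles have the same routes. On parallel links with one class, control of the honest vehicles does guarantee a ratio of $1/(1-\alpha)$, whatever the degree $\beta$ [6]. The next theorem shows that a common OD pair alone gives no such protection. Its network is the generalized Braess graph [19] with an added direct link.

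**Theorem 2 (No first-order buffering with one OD pair).** *Fix $\beta\ge1$, a class $p$ and $\varepsilon>0$. There is an acyclic network with one OD pair, delays in $\mathcal D_\beta$ and fixed demands with the following property. For all sufficiently small $\alpha>0$, if a fraction $\alpha$ of class $p$ has $\gamma=0$, then every acceptable routing satisfies*

$$
J\ge\big(1+(\beta R^p-\varepsilon)\,\alpha\big)J^* .
$$

When all other vehicles are honest, this matches the upper bound $1+\beta R^p\alpha$ of Corollary 2 to first order.

*Proof.* Scale the mobility degrees so that $\nu^p=1$, and write $Q=R^p=\nu^{\max}$. Fix an integer $n\ge2$ and numbers $b\in(1,2)$ and $m>0$. The network has the following links:

- main links $u_i\to v_i$ with delay $\phi^\beta$, for $i=1,\dots,n$;
- links $v_i\to u_{i+1}$ with zero delay, for $i<n$;
- links $s\to u_i$ and $v_i\to d$ with constant delays $b(i-1)$ and $b(n-i)$;
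- a direct link $s\to d$ with constant delay $b_0=b(n-1)+\beta+1$.

From $s$ to $d$, send effective demand $n$ of a class with the highest mobility degree and effective demand $m$ of class $p$. The two classes may coincide if $Q=1$.

A route that uses $\ell\ge0$ main links has constant delays summing to

$$
b_0-(\beta+1)\ell+(\beta+1-b)(\ell-1)^+ .
$$

Let $\phi_i$ and $w_i$ be the load and commuter flow of main link $i$, and let $Z\ge0$ be the total of $(\ell-1)^+$ over all commuters. Then

$$
J=b_0(Qn+m)+\sum_{i=1}^nw_i(\phi_i^\beta-\beta-1)+(\beta+1-b)Z. \tag{13}
$$

The convex function $g(\phi)=\phi^{\beta+1}-(\beta+1)\phi$ has its unique minimum $-\beta$ at $\phi=1$. Since $0\le w_i\le Q\phi_i$,

$$
w_i(\phi_i^\beta-\beta-1)\ge Q\min\{g(\phi_i),0\}\ge-Q\beta. \tag{14}
$$

Equality holds for all $i$, with $Z=0$, when each route with one main link carries one unit of the first demand and the second demand takes the direct link. Hence $J^*=b_0(Qn+m)-nQ\beta$.

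We need only consider acceptable routings with $J\le(1+\beta Q\alpha)J^*$. By (13) and (14), these have $\phi_i=1+o(1)$ for all $i$, uniformly as $\alpha\to0$. A route with $\ell\ge1$ main links then has delay $n+(b-1)(n-\ell)+o(1)$, while $b_0>n$. For small $\alpha$, the route through all main links is therefore the only fastest route, and the vehicles with $\gamma=0$ must use it.

Let $y_i$ be the effective flow of class $p$ on main link $i$. We have shown that $y_i\ge\alpha m$ and $Z\ge(n-1)\alpha m$. Since $w_i=Q\phi_i-(Q-1)y_i$,

$$
\begin{aligned}
w_i(\phi_i^\beta-\beta-1)&=Qg(\phi_i)+(Q-1)\,y_i\,(\beta+1-\phi_i^\beta)\\
&\ge-Q\beta+(Q-1)(\beta-o(1))\,\alpha m .
\end{aligned}
$$

Substituting into (13) and using $J^*\le b_0(Qn+m)$ gives

$$
\frac{J-J^*}{\alpha J^*}\ge\frac{m}{Qn+m}\cdot\frac{n(Q-1)\beta+(n-1)(\beta+1-b)}{b(n-1)+\beta+1}-o(1).
$$

Choose $b$ close to 1, then $n$ large, and then $m$ large. The product then exceeds $\beta Q-\varepsilon/2$, which proves the theorem. ∎

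**Remark 6 (Insights from Theorem 2).** On a two-lane segment, one honest vehicle can make room for one evader of the same size. In this network, an evader occupies $n$ congested links, while an honest vehicle that leaves its planned route frees only one.

## 7 Conclusions and Future Work

We determined the best worst-case efficiency that tolls and monitoring can guarantee against rational evasion in the model of Section 2. The delays enter the answer only through the toll level $k(\rho)$, and the vehicles only through the evasion index $M(k)$. Two design lessons follow.

- **Monitor in proportion to the toll.** Payers and evaders then respond to the same signal. Their combined response achieves the best worst-case ratio available to an operator who chooses among all acceptable routings.

- **Weigh evasion by mobility degree.** Non-payment in class $p$ is weighted by $\nu^{\max}/\nu^p$, whether it comes from cheating or from an exemption.

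Several questions remain open. For a single OD pair, Theorem 2 identifies the price only to first order. Our results do not cover headways that vary by link, lanes that must remain untolled, or a monitoring budget shared across the network.
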